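# On Near-Global Solutions of Orthogonal Low-Rank Tensor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work takes up two questions raised in [Yang, arXiv:2012.14594] on the rank-$R$ approximation of an order-$d$ tensor with $t$ orthonormal factors: whether the computed error can be bounded by a multiple of the optimal error, and how global solutions can be found. For $t\ge 3$ and every real tensor, we give a randomized algorithm that returns a feasible approximation whose squared error is at most $1+\epsilon$ times the optimum, plus a term that decays exponentially in the number of rounds. Its arithmetic cost is $\exp(O(d^{17}\epsilon^{-8}R\log 2R))$ times a polynomial. The exponent is thus nearly linear in $R$, although each orthonormal factor has at least $R(R-1)/2$ degrees of freedom. Two lower bounds complement the algorithm. Under the gap exponential time hypothesis, time $2^{\Omega(R)}$ is necessary for a small fixed $\epsilon$. Under the exponential time hypothesis, time $2^{\Omega(R^2)}$ is necessary for an inverse polynomial $\epsilon$, already for fourth-order tensors of side $2R$.

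## 1 Introduction

Orthogonal low-rank approximation fits a tensor $\mathcal A$ of order $d$ by $R$ rank-1 terms, with $t$ of the factor matrices required to be orthonormal [15, 6, 10]. The completely orthogonal case $t=d$ is a direct analogue of the truncated SVD. A best approximation always exists, but computing it is NP-hard already for $R=1$ [11].

The usual methods are iterative, and their convergence theory concerns stationary points [6, 10, 13, 25]. Recovery guarantees are available when $\mathcal A$ is a small perturbation of an orthogonally decomposable tensor [1, 18, 19]. For arbitrary tensors, Yang [26] designed an approximation algorithm built from a splitting step and a gathering step. It captures a guaranteed fraction of the optimal value of the associated maximization problem, and this fraction decreases polynomially with the dimensions.

Two questions were left open in [26]. The first, in its Sect. 4.2, asks for an estimate $\|\mathcal A-\mathcal A^{\rm est}\|_F\le\alpha\|\mathcal A-\mathcal A^{\rm best}\|_F$ valid for general tensors. The second, in its conclusions, asks how global solutions can be found, possibly through convex relaxation. One obstacle is the number of unknowns. However well the data are compressed, an orthonormal factor retains at least $R(R-1)/2$ degrees of freedom. Grid search and general algebraic solvers therefore have costs exponential in $R^2$.

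We show that this obstacle disappears at any fixed accuracy when $t\ge3$. Given any real tensor with $N$ entries, $\epsilon\in(0,1]$ and an integer $K\ge1$, our algorithm returns a feasible $\mathcal A^{\rm est}$ that satisfies, with probability at least $0.99$,

$$
\|\mathcal A-\mathcal A^{\rm est}\|_F^2\le(1+\epsilon)\|\mathcal A-\mathcal A^{\rm best}\|_F^2+2^{-K}\|\mathcal A\|_F^2 .\tag{1.1}
$$

Its arithmetic cost is

$$
\exp\big(O(d^{17}\epsilon^{-8}R\log 2R)\big)\cdot{\rm poly}(N,K).\tag{1.2}
$$

Neither the rank nor the orthogonality constraints are relaxed, and nothing is assumed about the noise or the weights. The main step is to show that, near the current iterate, the problem nearly separates into $d$ convex programs on each of a family of random cells. For fixed $d$ and $\epsilon$, a cell contains a global solution with probability at least $\exp(-O(R\log 2R))$.

We also prove that the dependence on $R$ is optimal up to the logarithm in the exponent, assuming the gap exponential time hypothesis (Gap-ETH). At high accuracy the count of unknowns becomes decisive again. Under the exponential time hypothesis (ETH), accuracy $R^{-C}$ for a suitable constant $C$ requires time $2^{\Omega(R^2)}$ on fourth-order tensors of side $2R$.

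The closest earlier results concern the CP model without orthogonality. Bhaskara, Charikar and Vijayaraghavan [3] search a net with cost exponential in $R^2$. Song, Woodruff and Zhong [24] obtain relative error $1+\epsilon$ with an exponential term $\exp(O(R^2/\epsilon))$. We are not aware of an earlier $(1+\epsilon)$-approximation for arbitrary tensors that keeps the rank $R$ and has a subquadratic exponent.

Several ingredients are borrowed. Gaussian contraction and the removal of large singular values of unfoldings are used for tensor decomposition in [18, 23]. Small nets in operator seminorms are used in [4], and our probability estimate is the one behind the dual Sudakov inequality [16]. Our perturbation lemma adapts the argument of Hoffman and Wielandt [12]; bounds in the spectral norm are given in [2]. The gathering step is the polar decomposition update of [6, 26].

Sect. 2 fixes notation. Sect. 3 presents the algorithm and Sect. 4 proves its approximation bound. The lower bounds are in Sect. 5, and Sect. 6 concludes.

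## 2 Preliminaries

The Euclidean norm of a vector is $\|\cdot\|$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The columns of a matrix $U_j$ are $\mathbf u_{j,1},\dots,\mathbf u_{j,R}$, and similarly for other letters. Outer products are vectorized when they are multiplied by a matrix. For $\sigma\in\mathbb R^R$ and $U=(U_1,\dots,U_d)$, write

$$
[\![\sigma;U]\!]:=\sum_{i=1}^R\sigma_i\bigotimes_{j=1}^d\mathbf u_{j,i}.
$$

Let $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ and $N=\prod_jn_j$. Let $J=\{d-t+1,\dots,d\}$, and assume $R\le n_j$ for $j\in J$. We call $U$ *feasible* if all its columns are unit vectors and $U_j^\top U_j=I$ for $j\in J$. The problem is

$$
e_*:=\min\big\{\|\mathcal A-[\![\sigma;U]\!]\|_F:\ \sigma\in\mathbb R^R,\ U\text{ feasible}\big\}.\tag{2.1}
$$

Put $F_\sigma(U):=\langle\mathcal A,[\![\sigma;U]\!]\rangle$, which is linear in each $U_j$. For feasible $U$ the rank-1 terms are orthonormal, so

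$$
\|\mathcal A-[\![\sigma;U]\!]\|_F^2=\|\mathcal A\|_F^2-2F_\sigma(U)+\|\sigma\|^2.\tag{2.2}
$$

Eliminating $\sigma$ gives $e_*^2=\|\mathcal A\|_F^2-G_{\max}$, where $G_{\max}$ is the maximum over feasible $U$ of

$$
G(U):=\sum_{i=1}^R\Big\langle\mathcal A,\bigotimes_{j=1}^d\mathbf u_{j,i}\Big\rangle^2 .
$$

In particular, the minimum in (2.1) is attained.

We relax the constraints to convex sets $\Omega_j\subset\mathbb R^{n_j\times R}$. For $j\in J$, let $\Omega_j=\{X:\|X\|_2\le1\}$. For $j\notin J$, let $\Omega_j=\{X:\max_i\|\mathbf x_i\|\le1\}$.

**Lemma 2.1.** *Given $\sigma$ and $X\in\Omega_1\times\cdots\times\Omega_d$, one can compute a feasible $U$ with $F_\sigma(U)\ge F_\sigma(X)$, using $t$ polar decompositions and $d-t$ column normalizations.*

*Proof.* Update the factors in turn. With the others fixed, $F_\sigma$ equals $\langle C,X_j\rangle$ for some matrix $C$. For $j\in J$, its maximum over $\Omega_j$ is $\|C\|_*$, attained at an orthonormal polar factor of $C$. For $j\notin J$, it is attained by normalizing the columns of $C$, a zero column being replaced by any unit vector. ∎

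We denote this procedure by $\texttt{gather}(\sigma,X)$. Three standard facts will also be used.

**Lemma 2.2.** *Let $P$ and $Y$ have $R$ columns. Then:*

1. *$\|\sum_i\mathbf p_i\otimes\mathbf y_i\|_F\le\|P\|_2\|Y\|_F$;*
2. *the matrix with columns $\mathbf p_i\otimes\mathbf y_i$ has spectral norm at most $\|P\|_2\max_i\|\mathbf y_i\|$;*
3. *$\sum_i|\mathbf p_i^\top S\mathbf y_i|\le\|S\|_*\|P\|_2\|Y\|_2$ for every matrix $S$ of compatible size.*

*Proof.* The sum in item 1 is $PY^\top$. Item 2 follows by rescaling the columns of $Y$. Item 3 is the Cauchy–Schwarz inequality when $S$ has rank one, and follows from the SVD in general. ∎

**Lemma 2.3** (cf. [16]). *Let $\Gamma$ be a standard Gaussian matrix and let $\mathsf S=-\mathsf S$ be a Borel set of matrices. For every fixed $Y$,*

$$
\mathsf{Prob}\{\Gamma-Y\in\mathsf S\}\ge e^{-\|Y\|_F^2/2}\,\mathsf{Prob}\{\Gamma\in\mathsf S\}.
$$

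*Proof.* By symmetry, the left side equals $e^{-\|Y\|_F^2/2}\,\mathsf E[\mathbf 1_{\mathsf S}(\Gamma)\cosh\langle\Gamma,Y\rangle]$. ∎

**Theorem 2.1** (Noncommutative Khintchine inequality, cf. [5]). *Let $S_k$ be real matrices of a common size, let $g_k$ be independent standard Gaussian variables, and let $p\ge1$ be an integer. Then*

$$
\mathsf E\Big\|\sum_kg_kS_k\Big\|_2^{2p}\le(2p)^p\max\Big\{{\rm tr}\Big[\Big(\sum_kS_kS_k^\top\Big)^p\Big],\ {\rm tr}\Big[\Big(\sum_kS_k^\top S_k\Big)^p\Big]\Big\}.
$$

## 3 Approximation Algorithm

Throughout Sects. 3 and 4 we assume $3\le t\le d$.

The algorithm works in rounds. A round starts from feasible factors $V$ and weights $\tau\ge0$, with residual

$$
\mathcal E:=\mathcal A-[\![\tau;V]\!],\qquad \rho:=\|\mathcal E\|_F>0 .
$$

It makes independent trials and keeps the best result. Each trial draws new weights $\sigma$ and a random convex cell for every mode. The *splitting* step maximizes the linearization of $F_\sigma$ at $V$ over each cell separately. The *gathering* step then restores feasibility.

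The cells must be large enough to contain a global solution with reasonable probability. At the same time, the nonlinear part of $F_\sigma$ must be almost constant on them. The following seminorms achieve both.

**On the seminorms.** For each mode $j$, fix a mode $b(j)\in J\setminus\{j\}$. For $\mathbf z\in\mathbb R^{n_j}$, let $M_j(\mathbf z)$ be the unfolding of $\mathcal E\times_j\mathbf z^\top$ whose rows are indexed by mode $b(j)$ and whose columns are indexed by the other $d-2$ modes. The matrices

$$
C_j:=\sum_{k=1}^{n_j}M_j(\mathbf e_k)M_j(\mathbf e_k)^\top,\qquad C_j':=\sum_{k=1}^{n_j}M_j(\mathbf e_k)^\top M_j(\mathbf e_k)
$$

both have trace $\rho^2$. Let $\Pi_{j,\lambda}$ and $\Pi'_{j,\lambda}$ be their respective spectral projectors for the interval $[0,\lambda^2]$. We call the numbers $\lambda_h:=2^h\rho/\sqrt R$, $h=0,1,\dots$, *levels*, and define

$$
|\mathbf z|_j:=\max\Big\{\max_{1\le k\le R}|\langle\mathbf v_{j,k},\mathbf z\rangle|,\ \ \sup_{h\ge0}\frac{\|\Pi_{j,\lambda_h}M_j(\mathbf z)\Pi'_{j,\lambda_h}\|_2}{\lambda_h}\Big\}.\tag{3.1}
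$$

Both projectors are the identity once $\lambda_h\ge\rho$. Hence only the levels with $h\le\lceil\log_2\sqrt R\rceil$ affect the supremum, and there are at most $R$ of them. Note also that $|\mathbf z|_j\le\sqrt R\|\mathbf z\|$.

**On the convex programs.** Given $\epsilon\in(0,1]$, set

$$
\delta=\frac\epsilon2,\qquad\eta=\Big(\frac{\delta}{2800d^2}\Big)^4,\qquad p=\lceil\log_4(4R^3)\rceil,\qquad L=\frac{4\sqrt{8p}}{\eta},
$$

$$
q=(\delta/6)^R\,2^{-d}e^{-dRL^2/2}.
$$

For weights $\sigma$, the *trust region* of mode $j$ is

$$
\Theta_j:=\Big\{X\in\Omega_j:\ \sum_{i=1}^R(\sigma_i^2+\tau_i^2)\big(1-\langle\mathbf v_{j,i},\mathbf x_i\rangle\big)\le50\rho^2\Big\}.\tag{3.2}
$$

It contains $V_j$. Let $\ell_j(X):=F_\sigma(V_1,\dots,V_{j-1},X,V_{j+1},\dots,V_d)$. For a matrix $\Gamma_j=[\mathbf g_{j,1},\dots,\mathbf g_{j,R}]$, consider the semidefinite program

$$
\max\ \ell_j(X)\quad\text{s.t.}\quad X\in\Theta_j,\qquad|\mathbf x_i-\mathbf g_{j,i}/L|_j\le\eta/2,\quad1\le i\le R.\tag{3.3}
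$$

A matrix in $\Omega_j$ is *well inside* (3.3) if it satisfies these constraints with $49\rho^2$ and $\eta/4$ in place of $50\rho^2$ and $\eta/2$.

We use a procedure $\texttt{solve}$ with the following property. If some matrix is well inside (3.3), it returns a point satisfying the constraints whose value is within $\delta\rho^2/(8d)$ of the maximum. Otherwise it returns a point satisfying the constraints or reports failure.

> **Algorithm 1.** Input: $\mathcal A$, $R$, $t\ge3$, $\epsilon\in(0,1]$, $K\ge1$.
>
> Start with $\tau=0$ and any feasible $V$. Perform the following round $K$ times.
>
> 1. Compute $\mathcal E$ and $\rho$. If $\rho^2\le2^{-K}\|\mathcal A\|_F^2$, return $(\tau,V)$.
> 2. Make $\lceil q^{-1}\ln(100K)\rceil$ independent trials:
>    - Draw $\sigma$ uniformly from the ball $\|\sigma-\tau\|\le3\rho$. Draw independent standard Gaussian matrices $\Gamma_j\in\mathbb R^{n_j\times R}$.
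>    - *Splitting.* Apply $\texttt{solve}$ to (3.3) for $j=1,\dots,d$, obtaining $X=(X_1,\dots,X_d)$. Discard the trial if a call fails.
>    - *Gathering.* Record the candidate $(\sigma,\texttt{gather}(\sigma,X))$.
> 3. Among $(\tau,V)$ and the candidates, take one with the least error as the new $(\tau,V)$. Make $\tau\ge0$ by changing signs of columns of $V_d$.
>
> Return $(\tau,V)$.

**Computational complexity of Algorithm 1.** As in [26], we count operations in exact arithmetic and assign polynomial cost to an SVD. Drawing a scalar Gaussian or uniform variable has unit cost.

**Proposition 3.1.** *Algorithm 1 can be implemented at the cost (1.2), with absolute implied constants.*

*Proof.* The number of trials obeys the stated bound, since $\ln(1/q)=O(d^{17}\epsilon^{-8}R\log2R)$. It remains to implement $\texttt{solve}$.

In every trial, $2^{-K}\|\mathcal A\|_F^2<\rho^2\le\|\mathcal A\|_F^2$. Hence $\|\tau\|\le2\|\mathcal A\|_F$ and $\|\sigma\|\le5\|\mathcal A\|_F$. By Lemma 2.2, $|\ell_j|\le5\|\mathcal A\|_F^2$ on $\Omega_j$.

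Suppose that $Y$ is well inside (3.3). Then the constraints hold at every $X\in\Omega_j$ with

$$
\|X-Y\|_F\le r:=\min\{\eta/(4\sqrt R),\,2^{-K}/29\}.
$$

The convex set $\Omega_j$ contains the unit Frobenius ball and lies in the ball of radius $\sqrt R$. With $\theta=r/(2\sqrt R)$, the constraint set therefore contains $(1-\theta)Y+\theta\Omega_j$, and hence a ball of radius $\theta$.

SVDs provide a separation oracle. The ellipsoid method [9] thus reaches the required accuracy in a number of steps that is polynomial in $N$, $K$ and $\log(1/\eta)$. We stop it after that many steps, and report failure if it has found no point satisfying the constraints. ∎

## 4 Approximation Bound Analysis

We first reduce (1.1) to an inequality for a single round. Sects. 4.1–4.3 prepare the proof of that inequality, and Sect. 4.4 states the final result. Let $\rho_+$ denote the error at the end of a round.

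**Lemma 4.1.** *If every completed round satisfies*

$$
\rho_+^2\le e_*^2+\delta\rho^2,\tag{4.1}
$$

*then the output of Algorithm 1 satisfies (1.1).*

*Proof.* This is clear if the algorithm stops in step 1. Otherwise, iterating (4.1) bounds the final squared error by $e_*^2/(1-\delta)+\delta^K\|\mathcal A\|_F^2$. Now use $\delta=\epsilon/2\le1/2$. ∎

### 4.1 Trust region analysis

The next lemma locates a global solution relative to the current iterate. It needs no separation of the weights.

**Lemma 4.2.** *Let $U,V$ be feasible, let $\sigma,\tau\ge0$, and put $D=\|[\![\sigma;U]\!]-[\![\tau;V]\!]\|_F$. After permuting the terms of $[\![\sigma;U]\!]$ and changing an even number of column signs in each term, we have*

$$
\|\sigma-\tau\|\le D,\qquad\sum_i(\sigma_i^2+\tau_i^2)\big(1-\langle\mathbf v_{j,i},\mathbf u_{j,i}\rangle\big)\le6D^2,\quad1\le j\le d.
$$

*Proof.* Let $c_{ki}=\prod_j\langle\mathbf v_{j,k},\mathbf u_{j,i}\rangle$ and $h_{ki}=\max\{c_{ki},0\}^{1/3}$. The AM–GM inequality gives

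$$
|c_{ki}|^{2/3}\le\frac13\sum_{j=d-2}^d\langle\mathbf v_{j,k},\mathbf u_{j,i}\rangle^2 .
$$

As an $R\times R$ matrix, the right side has row and column sums at most one. It is therefore dominated entrywise by a doubly stochastic matrix $(s_{ki})$. Then $c_{ki}\le s_{ki}h_{ki}$, and

$$
D^2=\|\sigma\|^2+\|\tau\|^2-2\sum_{k,i}\tau_k\sigma_ic_{ki}\ge\sum_{k,i}s_{ki}\big(\tau_k^2+\sigma_i^2-2\tau_k\sigma_ih_{ki}\big).
$$

By Birkhoff's theorem, $(s_{ki})$ can be replaced by a permutation matrix without increasing the last sum. After reordering,

$$
\sum_i(\sigma_i-\tau_i)^2+2\sum_i\sigma_i\tau_i(1-h_{ii})\le D^2.\tag{4.2}
$$

This proves the first claim.

If $c_{ii}>0$, an even number of sign changes makes all $\langle\mathbf v_{j,i},\mathbf u_{j,i}\rangle$ positive, and each is then at least $c_{ii}=h_{ii}^3$. If $c_{ii}\le0$, then $h_{ii}=0$. In both cases

$$
1-\langle\mathbf v_{j,i},\mathbf u_{j,i}\rangle\le\min\{2,\ 6(1-h_{ii})\}.
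$$

The second claim follows from (4.2) and $\sigma_i^2+\tau_i^2=(\sigma_i-\tau_i)^2+2\sigma_i\tau_i$. ∎

The linear constraint in (3.2) controls both columns and rows. For $X\in\Theta_j$,

$$
\sum_i\sigma_i^2\|\mathbf x_i-\mathbf v_{j,i}\|^2\le100\rho^2,\tag{4.3}
$$

and, if $j\in J$,

$$
\sum_k\tau_k^2\|X^\top\mathbf v_{j,k}-\mathbf e_k\|^2\le100\rho^2.\tag{4.4}
$$

Both follow from $\|\mathbf x-\mathbf v\|^2\le2(1-\langle\mathbf v,\mathbf x\rangle)$, which holds whenever $\|\mathbf x\|\le1=\|\mathbf v\|$.

### 4.2 Seminorm analysis

Fix $j$ and omit it from $M_j$, $C_j$, $C'_j$ and the projectors. We first show that Gaussian vectors are short in $|\cdot|_j$, whatever the dimensions are.

**Lemma 4.3.** *For every fixed $Y\in\mathbb R^{n_j\times R}$ with unit columns,*

$$
\mathsf{Prob}\big\{|\mathbf y_i-\mathbf g_{j,i}/L|_j\le\eta/4\ \text{ for all }i\big\}\ge\tfrac12e^{-RL^2/2}.
$$

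*Proof.* For a level $\lambda$, put $S_k=\Pi_\lambda M(\mathbf e_k)\Pi'_\lambda$. Then

$$
\sum_kS_kS_k^\top\preceq\Pi_\lambda C\Pi_\lambda,\qquad\sum_kS_k^\top S_k\preceq\Pi'_\lambda C'\Pi'_\lambda .
$$

Both sums have spectral norm at most $\lambda^2$ and trace at most $\rho^2\le R\lambda^2$. For a standard Gaussian vector $\mathbf g$, Theorem 2.1 yields

$$
\mathsf E\big(\|\Pi_\lambda M(\mathbf g)\Pi'_\lambda\|_2/\lambda\big)^{2p}\le R(2p)^p .
$$

Also $\mathsf E\langle\mathbf v_{j,k},\mathbf g\rangle^{2p}\le(2p)^p$. Summing over the relevant levels and over $k$ gives $\mathsf E|\mathbf g|_j^{2p}\le2R^2(2p)^p$. By Markov's inequality,

$$
\mathsf{Prob}\{|\mathbf g|_j>\sqrt{8p}\}\le2R^24^{-p}\le1/(2R).
$$

Thus the symmetric set $\mathsf S=\{Z:\max_i|\mathbf z_i|_j\le\sqrt{8p}\}$ has Gaussian measure at least $1/2$. The event in the statement is $\Gamma_j-LY\in\mathsf S$, so Lemma 2.3 applies. ∎

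The seminorm ignores the large singular directions of the residual. The next lemma shows that this is harmless, because matrices of bounded spectral norm cannot place many columns along the same direction.

**Lemma 4.4.** *Suppose that $\|\mathbf z_i\|\le2$ and $|\mathbf z_i|_j\le\eta$ for $1\le i\le R$. For all $s\in\mathbb R^R$ and all matrices $P,Q$ of compatible sizes with $R$ columns,*

$$
\sum_i|s_i|\,|\mathbf p_i^\top M(\mathbf z_i)\mathbf q_i|\le11\sqrt\eta\,\rho\,\|s\|\,\|P\|_2\|Q\|_2 .
$$

*Proof.* By homogeneity, assume $\|s\|=\rho$ and $\|P\|_2=\|Q\|_2=1$. Let $\mu_i$ be the smallest level with $\mu_i\ge|s_i|/\sqrt\eta$, so that $\mu_i\le\rho/\sqrt R+2|s_i|/\sqrt\eta$. In the $i$-th term, take $\lambda=\mu_i$ in the decomposition

$$
M(\mathbf z_i)=\Pi_\lambda M(\mathbf z_i)\Pi'_\lambda+(I-\Pi_\lambda)M(\mathbf z_i)+\Pi_\lambda M(\mathbf z_i)(I-\Pi'_\lambda).
$$

By (3.1), the first parts contribute at most

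$$
\eta\sum_i|s_i|\mu_i\le\eta\rho^2+2\sqrt\eta\rho^2\le3\sqrt\eta\rho^2 .
$$

Let $E_1,E_2$ be the unfoldings of $\mathcal E$ determined by

$$
\mathbf p^\top M(\mathbf z)\mathbf q=\mathbf p^\top E_1(\mathbf q\otimes\mathbf z)=\mathbf q^\top E_2(\mathbf p\otimes\mathbf z).
$$

Then $C=E_1E_1^\top$ and $C'=E_2E_2^\top$. Let $\alpha_k$ be the singular values of $E_1$. For a fixed level $\lambda$, items 2 and 3 of Lemma 2.2 give

$$
\sum_{i:\,\mu_i=\lambda}|s_i|\,\big|\mathbf p_i^\top(I-\Pi_\lambda)E_1(\mathbf q_i\otimes\mathbf z_i)\big|\le2\sqrt\eta\,\lambda\,\|(I-\Pi_\lambda)E_1\|_*=2\sqrt\eta\,\lambda\sum_{k:\,\alpha_k>\lambda}\alpha_k .
$$

The levels below $\alpha_k$ sum to at most $2\alpha_k$. Hence the second parts contribute at most $4\sqrt\eta\sum_k\alpha_k^2=4\sqrt\eta\rho^2$.

The third parts have the form $\mathbf q_i^\top(I-\Pi'_\lambda)E_2\big((\Pi_\lambda\mathbf p_i)\otimes\mathbf z_i\big)$. Since $\|\Pi_\lambda P\|_2\le1$ for each fixed $\lambda$, the same argument bounds their contribution by $4\sqrt\eta\rho^2$. ∎

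### 4.3 Decoupling the factors

We now bound the interaction between a move within one cell and a move within another trust region.

**Lemma 4.5.** *Let $j\ne a$ be two modes, and let $W=(W_1,\dots,W_d)$ satisfy:*

- *$W_j=Z$ is a difference of two elements of $\Theta_j$, and $|\mathbf z_i|_j\le\eta$ for all $i$;*
- *$W_a+V_a\in\Theta_a$;*
- *$W_l\in\Theta_l$ for $l\notin\{j,a\}$.*

*Then $|F_\sigma(W)|\le700\,\eta^{1/4}\rho^2$.*

*Proof.* Write $\mathcal A=[\![\tau;V]\!]+\mathcal E$ and consider the two parts separately.

*The current iterate.* Its contribution is

$$
\sum_{k,i}\tau_k\sigma_i\prod_l\langle\mathbf v_{l,k},\mathbf w_{l,i}\rangle .
$$

In absolute value, the factor $l=j$ is at most $\eta$, the factor $l=a$ is at most $2$, and the others are at most $1$.

For $k=i$, the factor $l=a$ has absolute value $1-\langle\mathbf v_{a,i},\mathbf w_{a,i}+\mathbf v_{a,i}\rangle$. By (3.2), these terms total at most $25\eta\rho^2$.

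For $k\ne i$, choose distinct $b,c\in J\setminus\{j\}$. For $l\in\{b,c\}$, the off-diagonal entries of $V_l^\top W_l$ are those of $V_l^\top Y_l-I$ for some $Y_l\in\Theta_l$; this includes the case $l=a$. Using (4.4) in mode $b$ and (4.3) in mode $c$, we bound these terms by

$$
2\eta\Big(\sum_{k\ne i}\tau_k^2\langle\mathbf v_{b,k},\mathbf w_{b,i}\rangle^2\Big)^{1/2}\Big(\sum_{k\ne i}\sigma_i^2\langle\mathbf v_{c,k},\mathbf w_{c,i}\rangle^2\Big)^{1/2}\le200\eta\rho^2 .
$$

*The residual.* Put $\kappa=\eta^{1/4}$ and $I_0=\{i:\|\mathbf z_i\|\le\kappa\}$. There is a mode in $J\setminus\{j,a\}$, and its factor in $W$ has spectral norm at most one. Item 1 of Lemma 2.2 and (4.3) give

$$
\Big\|\sum_{i\in I_0}\sigma_i\bigotimes_l\mathbf w_{l,i}\Big\|_F\le\Big(\sum_{i\in I_0}\sigma_i^2\|\mathbf z_i\|^2\|\mathbf w_{a,i}\|^2\Big)^{1/2}\le10\kappa\rho .
$$

The indices in $I_0$ therefore contribute at most $10\kappa\rho^2$.

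Let $s_i=\sigma_i$ for $i\notin I_0$ and $s_i=0$ otherwise. By (4.3) and the triangle inequality, $\sum_i\sigma_i^2\|\mathbf z_i\|^2\le400\rho^2$, so $\|s\|\le20\rho/\kappa$. Let $P=W_{b(j)}$, and let $Q$ have the columns $\bigotimes_{l\ne j,b(j)}\mathbf w_{l,i}$.

Since $t\ge3$, one of the modes forming $Q$ belongs to $J$. Item 2 of Lemma 2.2 then gives $\|P\|_2\|Q\|_2\le2$, where the factor $2$ comes from mode $a$. By Lemma 4.4, the indices outside $I_0$ contribute at most $440\sqrt\eta\rho^2/\kappa$.

The total is at most $(225\eta+450\eta^{1/4})\rho^2\le700\eta^{1/4}\rho^2$. ∎

**Lemma 4.6.** *Suppose that, for every $j$, both $X_j$ and $Y_j$ satisfy the constraints of (3.3). Then*

$$
\Big|F_\sigma(X)-F_\sigma(Y)-\sum_{j=1}^d\ell_j(X_j-Y_j)\Big|\le700d^2\eta^{1/4}\rho^2=\frac{\delta\rho^2}4 .
$$

*Proof.* The columns of $Z_j=X_j-Y_j$ have seminorm at most $\eta$. Multilinearity gives

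$$
F_\sigma(X)-F_\sigma(Y)=\sum_{j=1}^dF_\sigma(X_1,\dots,X_{j-1},Z_j,Y_{j+1},\dots,Y_d).
$$

In the $j$-th summand, replace the arguments in the modes $a\ne j$ by $V_a$, one at a time. This turns the summand into $\ell_j(Z_j)$. Each of the $d(d-1)$ replacements changes the sum by a quantity covered by Lemma 4.5. ∎

### 4.4 The approximation bound

**Theorem 4.1.** *Let $3\le t\le d$, $\epsilon\in(0,1]$ and $K\ge1$. For every real tensor $\mathcal A$, Algorithm 1 returns weights $\tau$ and feasible factors $V$ at the cost (1.2). With probability at least $0.99$,*

$$
\|\mathcal A-[\![\tau;V]\!]\|_F^2\le(1+\epsilon)e_*^2+2^{-K}\|\mathcal A\|_F^2,
$$

*and consequently*

$$
G(V)\ge G_{\max}-\epsilon\big(\|\mathcal A\|_F^2-G_{\max}\big)-2^{-K}\|\mathcal A\|_F^2 .
$$

*Proof.* Condition on the start of a round. Let $(\sigma^*,U^*)$ solve (2.1), with $\sigma^*\ge0$. Its tensor is within $e_*+\rho\le2\rho$ of $[\![\tau;V]\!]$. Order and sign its terms as in Lemma 4.2; in particular, $\|\sigma^*-\tau\|\le2\rho$.

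Call a trial *good* if

$$
\|\sigma-\sigma^*\|\le\delta\rho/2\qquad\text{and}\qquad|\mathbf u^*_{j,i}-\mathbf g_{j,i}/L|_j\le\eta/4\quad\text{for all }i,j.
$$

The first event has probability $(\delta/6)^R$. The seminorms do not depend on $\sigma$. By Lemma 4.3 and independence, a trial is good with probability at least $q$.

Consider a good trial. Since $\sigma_i^2\le2(\sigma_i^*)^2+2(\sigma_i-\sigma_i^*)^2$, Lemma 4.2 gives

$$
\sum_i(\sigma_i^2+\tau_i^2)\big(1-\langle\mathbf v_{j,i},\mathbf u^*_{j,i}\rangle\big)\le48\rho^2+4\|\sigma-\sigma^*\|^2\le49\rho^2 .
$$

So $U_j^*$ is well inside (3.3), and $\texttt{solve}$ returns $X_j$ with $\ell_j(X_j-U_j^*)\ge-\delta\rho^2/(8d)$. For $U=\texttt{gather}(\sigma,X)$, Lemmas 2.1 and 4.6 imply

$$
F_\sigma(U)\ge F_\sigma(X)\ge F_\sigma(U^*)-\tfrac38\delta\rho^2 .
$$

The weights $\sigma^*$ are optimal for $U^*$, so $\|\mathcal A-[\![\sigma;U^*]\!]\|_F^2=e_*^2+\|\sigma-\sigma^*\|^2$. It now follows from (2.2) that

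$$
\|\mathcal A-[\![\sigma;U]\!]\|_F^2\le e_*^2+\tfrac14\delta^2\rho^2+\tfrac34\delta\rho^2\le e_*^2+\delta\rho^2 .
$$

Thus a round containing a good trial satisfies (4.1). A round contains no good trial with probability at most $1/(100K)$. A union bound, Lemma 4.1 and Proposition 3.1 give the error and cost bounds. The bound on $G$ follows from $G(V)\ge\|\mathcal A\|_F^2-\|\mathcal A-[\![\tau;V]\!]\|_F^2$. ∎

**Corollary 4.1.** *Fix $d\ge t\ge3$ and $\epsilon$. The guarantee (1.1) is obtained at cost polynomial in $N$ and $K$ whenever $R=O(\log N/\log\log N)$. For $n\times\cdots\times n$ tensors it is obtained at cost $2^{O(n\log n)}{\rm poly}(K)$ for every $R\le n$.*

## 5 Lower Bounds

The results of this section hold for every $t\ge1$. They concern bounded-error randomized Turing machines with rational input, and use the randomized forms of two hypotheses.

- **ETH** [14]. For some $c>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{cm})$.
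- **Gap-ETH** [7]. For some $c,\beta>0$, satisfiable 3-CNF formulas with $m$ clauses cannot be distinguished in time $O(2^{cm})$ from those in which at most $(1-\beta)m$ clauses can be satisfied.

In Gap-ETH we may assume that every variable occurs a bounded number of times, by the linear-size reduction of [20].

### 5.1 Fixed accuracy

**Theorem 5.1.** *Assume Gap-ETH. There is $\epsilon_0>0$ such that, for all fixed $d\ge3$ and $1\le t\le d$, no algorithm approximates $e_*^2$ within a factor $1+\epsilon_0$ in time $2^{o(R)}{\rm poly}(N)$. This holds even when all $n_j=O(R)$.*

*Proof.* Given a formula with $m$ clauses of three literals each, set $R=m$. Form the usual graph on the $3m$ occurrences of literals, joining two if they share a clause or contradict each other. Its degree is bounded by a constant integer $\Delta$. Its independence number is the largest number of clauses that can be satisfied.

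To each vertex $x$, assign a unit vector $\mathbf w_x$ with $\Delta^2$ nonzero entries, all equal to $1/\Delta$. Use one coordinate for each incident edge, and private coordinates for the remaining entries. For $x\ne y$, the inner product $\langle\mathbf w_x,\mathbf w_y\rangle$ is $\Delta^{-2}$ if $x,y$ are adjacent and zero otherwise. Let

$$
\mathcal A=\sum_x\mathbf e_x^{\otimes(d-1)}\otimes\mathbf w_x,\qquad\|\mathcal A\|_F^2=3m .
$$

If the formula is satisfiable, an independent set of size $m$ selects $m$ terms that are orthonormal in every mode. Hence $e_*^2\le2m$.

Suppose instead that the independence number is at most $(1-\beta)m$, and let $U$ be feasible. Since $d-1\ge2$, the Cauchy–Schwarz inequality gives

$$
\Big|\Big\langle\mathcal A,\bigotimes_j\mathbf u_{j,i}\Big\rangle\Big|\le\max_x|\langle\mathbf w_x,\mathbf u_{d,i}\rangle|\le1 .
$$

Put $\theta=1/(3\Delta^2)$. If two columns of $U_d$ lie within $\theta$ of $\pm\mathbf w_x$ and $\pm\mathbf w_y$, then $|\langle\mathbf w_x,\mathbf w_y\rangle|\le2\theta<\Delta^{-2}$. So $x$ and $y$ are distinct and nonadjacent.

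At least $\beta m$ columns are therefore farther than $\theta$ from every $\pm\mathbf w_x$. Each of them contributes at most $1-\theta^2/2$ to $G(U)$. Thus $e_*^2\ge2m(1+\beta\theta^2/4)$, and a sufficiently small $\epsilon_0$ separates the two cases. ∎

### 5.2 High accuracy

**Theorem 5.2.** *Assume ETH. There is a constant $C$ such that, for each $1\le t\le4$, no algorithm approximates $e_*^2$ within a factor $1+R^{-C}$ in time $2^{o(R^2)}$ on $2R\times2R\times2R\times2R$ tensors whose entries are rationals of $O(\log R)$ bits.*

*Proof.* We store a formula of size proportional to $R^2$ in the signs of a small rotation.

*Step 1: a problem on skew-symmetric sign matrices.* By the linear-size reduction in [22], ETH rules out time $2^{o(m)}$ for 1-in-3-SAT with $m$ clauses. Create one node for each clause and one for each occurrence of a variable. Join each occurrence to its clause, and join the occurrences of each variable in a path.

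Place an unknown sign on every edge. At an occurrence node, require the incident signs to agree. At a clause node, require the three literals to sum to $-1$. These linear equations have a solution in signs exactly when the formula is satisfiable. The graph has $4m$ nodes and degree at most three.

We next color the nodes properly so that each pair of colors appears on at most one edge (a harmonious coloring, cf. [17]). Let $h=\lceil\sqrt{4m}\rceil$ and color greedily. At each node, exclude:

- the at most $h$ colors already used $h$ times;
- the at most $9$ colors used within distance two;
- the at most $9h$ colors already paired on an edge with the color of a neighbor.

Thus $R:=10h+10=O(\sqrt m)$ colors suffice.

Store the sign of the edge with colors $k<i$ as $S_{ki}=-S_{ik}$. The formula is satisfiable exactly when there is a skew-symmetric $R\times R$ matrix $S$, with off-diagonal entries $\pm1$, whose $i$-th column $\mathbf s$ satisfies the equations of the nodes of color $i$. Each such equation has the form $\langle\mathbf c,\mathbf s\rangle=c_0$. All its coefficients lie in $\{0,\pm1\}$, at most three entries of $\mathbf c$ are nonzero, and $c_i=0$.

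*Step 2: a quartic form.* Let $\xi=R^{-C_1}$ for a large integer $C_1$. The notation $O^*(\cdot)$ hides a power of $R$ that does not depend on $C_1$. Every $\mathbf u\in\mathbb R^{2R}$ can be written uniquely as $(\mathbf a+\xi\mathbf s,\ \xi\mathbf s)$ with $\mathbf a,\mathbf s\in\mathbb R^R$. Let $f(\mathbf u)$ be the sum of the squares of the quadratic forms

$$
a_ka_l\quad(k<l),\qquad s_k^2+a_k^2-\|\mathbf a\|^2\quad(1\le k\le R),\qquad a_i\big(\langle\mathbf c,\mathbf s\rangle-c_0a_i\big),
$$

where the last family runs over all colors $i$ and their equations.

If $S$ is a solution, then

$$
U=\begin{bmatrix}I+\xi S\\ \xi S\end{bmatrix}(I+2\xi^2S^\top S)^{-1/2}
$$

is orthonormal. Its $i$-th column has $(\mathbf a,\mathbf s)=(\mathbf e_i,S\mathbf e_i)+O^*(\xi^2)$. All the quadratic forms vanish at $(\mathbf e_i,S\mathbf e_i)$, so $\sum_if(\mathbf u_i)=O^*(\xi^4)\le\xi^3/4$.

Conversely, suppose that $R$ orthonormal vectors all satisfy $f\le\xi^3$. At each of them, every quadratic form is at most $\xi^{3/2}$ in absolute value. Since $\|\mathbf a\|\le2$, the second family gives $|s_k|\le3$, and hence $\|\mathbf a\|=1+O^*(\xi)$. Let $i$ index an entry of $\mathbf a$ of largest magnitude. After a sign change of $\mathbf u$, the first family gives

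$$
a_i=1+O^*(\xi),\qquad a_k=O^*(\xi^{3/2})\quad(k\ne i).
$$

By the second family, each $s_k$ with $k\ne i$ is within $O^*(\xi)$ of a sign. By the third family and integrality, these signs satisfy the equations of color $i$ exactly.

Orthogonal vectors have different indices $i$, so every index occurs once. For two of the vectors, with indices $i$ and $i'$,

$$
0=\langle\mathbf u,\mathbf u'\rangle=\xi(s_{i'}+s'_i)+O^*(\xi^{3/2}).
$$

For large $C_1$ the two signs must be opposite. The signs therefore form a solution $S$.

*Step 3: the tensor.* Let $\mathcal I$ and $\mathcal F$ be the symmetric fourth-order tensors of the forms $\|\mathbf u\|^4$ and $f(\mathbf u)$. Choose an integer $\Lambda=R^{O(1)}$ with $\Lambda\ge\max\{1,\|\mathcal F\|_F\}$, and set

$$
\mu=\frac{\xi^3}{48R\Lambda^2},\qquad\mathcal A=\mathcal I-\mu\mathcal F .
$$

We claim that all unit vectors $\mathbf x,\mathbf y,\mathbf z,\mathbf u$ satisfy

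$$
|\mathcal A(\mathbf x,\mathbf y,\mathbf z,\mathbf u)|\le1-\mu f(\mathbf u)+14\mu^2\Lambda^2.\tag{5.1}
$$

Change signs so that $\mathbf x,\mathbf y,\mathbf z$ have nonnegative inner products with $\mathbf u$, and let $r$ be their largest distance from $\mathbf u$. The value of $\mathcal I$ is the average of $\langle\mathbf x,\mathbf y\rangle\langle\mathbf z,\mathbf u\rangle$ and the two other pairings. Its absolute value is therefore at most $1-r^2/6$. The value of $\mathcal F$ differs from $f(\mathbf u)$ by at most $3\Lambda r$. Since $3\mu\Lambda r-r^2/6\le14\mu^2\Lambda^2$, the upper bound on $\mathcal A$ follows.

For the lower bound, the value of $\mathcal I$ is nonnegative if $r\le1/2$, and at least $-23/24$ otherwise. As $\mu f(\mathbf u)\le\mu\Lambda\le1/48$, the value of $-\mathcal A$ is at most $1-\mu f(\mathbf u)$. This proves (5.1).

Squaring (5.1) and summing gives, for every feasible $U$,

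$$
G(U)\le R-2\mu\sum_if(\mathbf u_{4,i})+30R\mu^2\Lambda^2 .
$$

If the formula is unsatisfiable, Step 2 applied to $U_4$ yields $G_{\max}\le R-\mu\xi^3$. If it is satisfiable, use the orthonormal matrix of Step 2 in all four modes. This gives

$$
G_{\max}\ge\sum_i\big(1-\mu f(\mathbf u_i)\big)^2\ge R-\mu\xi^3/2 .
$$

The gap is $R^{-O(1)}$, while $e_*^2\le\|\mathcal A\|_F^2=O(R^2)$. Accuracy $R^{-C}$ for a large constant $C$ thus decides the formula, and $R^2=O(m)$. ∎

**Remark 5.1.** The exponent in Theorem 5.2 is sharp. On this format, the inequality $G_{\max}\ge g$ is an existential statement in $O(R^2)$ real variables. After summing the squares of the constraints, it involves two polynomials of bounded degree, so it can be decided in time $2^{O(R^2)}$ [21].

## 6 Conclusions

With at least three orthonormal factors, the least-squares problem studied in [26] can be solved to any fixed relative accuracy, up to an exponentially small additive term, at a cost whose exponent is $O(R\log R)$ for fixed order. Under Gap-ETH the exponent must be at least linear in $R$. Under ETH it must be quadratic at inverse polynomial accuracy, already for fourth-order tensors of side $2R$.

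The algorithm is a complexity result. Its constants are far too large for numerical use, and it has been analyzed in exact arithmetic. The cases $t=1,2$ are not covered by Theorem 4.1, because controlling one factor in Lemma 4.5 uses the orthogonality of two others. It remains open whether a subquadratic exponent is possible in those cases, and whether the factor $\log R$ can be removed when $t\ge3$. The same question arises for the symmetric model of independent component analysis [8], where the gathering step does not preserve equality of the factors.

## References

1. A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade and M. Telgarsky. Tensor decompositions for learning latent variable models. *J. Mach. Learn. Res.* 15 (2014).
2. A. Auddy and M. Yuan. Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024.
3. A. Bhaskara, M. Charikar and A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. *COLT*, 2014.
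4. F. G. S. L. Brandão and A. W. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065.
5. A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319 (2001).
6. J. Chen and Y. Saad. On the tensor SVD and the optimal low rank orthogonal approximation of tensors. *SIAM J. Matrix Anal. Appl.* 30 (2009).
7. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
8. P. Comon. Independent component analysis, a new concept? *Signal Process.* 36 (1994).
9. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
10. Y. Guan and D. Chu. Numerical computation for orthogonal low-rank approximation of tensors. *SIAM J. Matrix Anal. Appl.* 40 (2019).
11. C. J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. *J. ACM* 60 (2013).
12. A. J. Hoffman and H. W. Wielandt. The variation of the spectrum of a normal matrix. *Duke Math. J.* 20 (1953).
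13. S. Hu and K. Ye. Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations. arXiv:1912.04085.
14. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63 (2001).
15. T. G. Kolda. Orthogonal tensor decompositions. *SIAM J. Matrix Anal. Appl.* 23 (2001).
16. M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
17. S.-M. Lee and J. Mitchem. An upper bound for the harmonious chromatic number of a graph. *J. Graph Theory* 11 (1987).
18. T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. arXiv:1610.01980.
19. C. Mu, D. Hsu and D. Goldfarb. Greedy approaches to symmetric orthogonal tensor decomposition. arXiv:1706.01169.
20. C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43 (1991).
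21. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13 (1992).
22. T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
23. T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.
24. Z. Song, D. P. Woodruff and P. Zhong. Relative error tensor low rank approximation. arXiv:1704.08246.
25. Y. Yang. The epsilon-alternating least squares for orthogonal low-rank tensor approximation and its global convergence. *SIAM J. Matrix Anal. Appl.* 41 (2020).
26. Y. Yang. On approximation algorithm for orthogonal low-rank tensor approximation. arXiv:2012.14594.
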